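\documentclass[11pt,oneside,letterpaper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prop}[Thm]{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lat}{\mathbb{L}}
\newcommand{\Band}{\mathrm{Band}}
\newcommand{\RLL}{\mathrm{RLL}}
\newcommand{\SAW}{\mathrm{SAW}}
\newcommand{\SSM}{\mathrm{SSM}}

\begin{document}

\title{Spatial Mixing of Two-Dimensional Codes\\ with Long Run-Length Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-dimensional codes given by hard (independent set) constraints which, inside a row, say only that 1's are more than $d$ apart, and which forbid $k$ further differences between 1's in different rows. The underlying graph has degree $2d+k$, but the two terms play different roles. Strong spatial mixing holds at every activity below $1/(3k)$, however large $d$ is. For convex constraints and for $(d,\infty;d',\infty)$ run-length constraints, with rows taken in the most constrained direction, the threshold is of order exactly $1/k$, while the threshold along self-avoiding walks is of order $1/(d+k)$ for every order of neighbors. For uniformly random codewords, $d\ge Ck\log^2k$ implies weak spatial mixing and a polynomial-time approximation scheme (PTAS) for the capacity, and this condition cannot be weakened to $d\ge ck$. Here $C$ and $c$ are absolute constants. In particular, there are hard constraints whose codes have weak spatial mixing and a PTAS, but no strong spatial mixing.
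\end{abstract}

\section{Introduction}

A hard constraint is a finite list of relative positions which two 1's of a binary array may not have. Its codewords are the independent sets of a lattice graph, and its capacity is the number of bits stored per entry. The main source of provably efficient algorithms for the capacity is decay of correlations~\cite{GK,Pav,MP}.

Wang, Yin and Zhong~\cite{WYZ} examined four hard constraints from this point of view: hard square (HS), hard hexagon (HH), read/write isolated memory (RWIM) and non-attacking kings (NAK), of degrees 4, 6, 6 and 8. Their work involves three properties, each implying the next: strong spatial mixing (SSM) of Weitz's self-avoiding walk tree~\cite{Wei}, SSM of the lattice, and weak spatial mixing (WSM) of the lattice. They established the first property for the two constraints of degree 6 and refuted it, for one order of neighbors, at degree 8. This suggests that mixing deteriorates as more patterns are forbidden, and that the degree measures the damage.

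All four constraints forbid two consecutive 1's in a row. In RWIM this is the read restriction. We ask what happens to the three properties when this restriction is lengthened, so that 1's in a row must be separated by at least $d$ zeros. The degree then grows without bound, and the three properties respond in three different ways. Mixing along self-avoiding walks is destroyed. The threshold for SSM stays bounded away from zero. WSM eventually holds, even if it failed to begin with.

\subsection{Contributions}

A constraint has type $(d,k)$ if its forbidden differences inside a row are $\pm1,\dots,\pm d$ and it has $k$ other forbidden differences. We weight each 1 by an activity $\lambda$, so that uniformly random codewords correspond to $\lambda=1$. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. We prove the following.
\begin{enumerate}
\item Every constraint of type $(d,k)$ has SSM for $\lambda<1/(3k)$ (Theorem~\ref{thm:ssm}).
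\item For convex constraints and $(d,\infty;d',\infty)$ run-length constraints, with rows in the most constrained direction, the SSM threshold is $\Theta(1/k)$. The threshold along self-avoiding walks is $\Theta(1/(d+k))$ for every order of neighbors (Theorem~\ref{thm:nossm}). In particular, the usual two-dimensional $(d,\infty)$ code has no SSM at $\lambda=1$ when $d$ is large.
\item Every constraint of type $(d,k)$ with $d\ge Ck\log^2(2+\lambda d)$ has WSM (Theorem~\ref{thm:wsm}). If $d\ge Ck\log^2k$, its capacity has a PTAS (Corollary~\ref{cor:ptas}). Some of these constraints have WSM but no SSM at $\lambda=1$ (Corollary~\ref{cor:sep}).
\item For every $d$ there is a constraint of type $(d,k)$ with $k\le Cd$ which has no WSM at $\lambda=1$ (Theorem~\ref{thm:nowsm}). So at $\lambda=1$ the condition for WSM is optimal up to the factor $\log^2k$.
\end{enumerate}
The first result does not reach $\lambda=1$. The constants have not been optimized, and no step uses a computer.

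\subsection{Related work}

Capacities of run-length constraints and of convex (checkerboard) constraints were estimated in~\cite{KZ,NZ}. Approximation schemes based on mixing were given in~\cite{GK,Pav,MP,WYZ}. In~\cite{ABMP} they were obtained for some models in the non-uniqueness region, including hard squares at large activity.

Weitz's degree bound~\cite{Wei} was refined by branching matrices~\cite{RSTVY,VVY} and by the connective constant~\cite{SSSY}. These methods prove SSM on the self-avoiding walk tree, so by Lemma~\ref{lem:saw} they are limited to $\lambda=O(1/d)$ here. The rapid mixing criterion of~\cite{CCCYZ}, which depends on the least adjacency eigenvalue, has the same limit, because a single row has least eigenvalue $-\Theta(d)$. Matchings and claw-free graphs have no phase transition at any activity~\cite{HL,CS}, and it is observed in~\cite{PRR} that claw-free graphs separate SSM from mixing on the tree. In our lattices every vertex is the center of a claw.

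WSM without SSM is known for Ising-type systems~\cite{MO} and for independent sets of random trees~\cite{DHM}. We know of no earlier example among hard constraints on $\Z^2$. In the plane, weak mixing implies strong mixing on large squares~\cite{MOS,Ott}. There is no conflict, since SSM as used in~\cite{WYZ} and here concerns regions of all shapes.

Our proofs build on classical tools: disagreement paths~\cite{vdB,vdBS} and their use for matchings~\cite{vdB2}, the chessboard estimate~\cite{Bis}, comparison by blocks~\cite{DS}, and the contour arguments of Dobrushin~\cite{Dob} and Ruelle~\cite{Rue}.

\section{Preliminaries}

\subsection{Hard constraints with a run-length restriction}

A \emph{hard constraint} is a finite set $D=-D\subset\Z^2\setminus\{0\}$ that generates $\Z^2$. In the lattice $\lat^D$, two sites are adjacent when their difference lies in $D$. The site $(x,y)$ is in column $x$ and row $y$. We call the elements of an independent set \emph{particles}. If $N_n$ counts the independent sets in an $n\times n$ square, the \emph{capacity} is $\lim_n n^{-2}\log_2N_n$.

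\begin{Def}
The constraint $D$ has \emph{type} $(d,k)$, where $d\ge1$, if its elements in row $0$ are exactly $(\pm1,0),\dots,(\pm d,0)$ and the set $F$ of its other elements has size $k$. We call the elements of $F$ \emph{transverse}. Note that $k\ge2$.
\end{Def}

HS, HH, RWIM and NAK have types $(1,2)$, $(1,4)$, $(1,4)$ and $(1,6)$. We use three larger families.
\begin{enumerate}
\item The \emph{band constraint} $\Band_{d,r}$ has $F=\{(s,\pm1):|s|\le r\}$ and $k=4r+2$. Thus HS is $\Band_{1,0}$ and NAK is $\Band_{1,1}$.
\item The \emph{$(d,\infty;d',\infty)$ run-length constraint} $\RLL_{d,d'}$ has $F=\{(0,\pm1),\dots,(0,\pm d')\}$ and $k=2d'$. We always assume $1\le d'\le d$.
\item The constraint $D$ is \emph{convex} if $D\cup\{0\}$ contains every lattice point of its convex hull. We always apply an automorphism of $\Z^2$ so that no line through the origin contains more elements of $D$ than row $0$ does. Then $D$ has a type.
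\end{enumerate}

\subsection{Spatial mixing}

Let $U$ be a finite vertex set and let $\sigma$ be an independent subset of its outer vertex boundary $\partial U$. At \emph{activity} $\lambda>0$, an independent set $I\subseteq U\cup\partial U$ with $I\cap\partial U=\sigma$ is drawn with probability proportional to $\lambda^{|I|}$. Write $p_v^\sigma$ for the probability that $v\in I$. A \emph{Gibbs measure} on an infinite graph is a measure having these conditional distributions.

\begin{Def}
A graph has \emph{SSM} at $\lambda$ if there are $\beta,\gamma>0$ such that
\[
|p_v^\sigma-p_v^\tau|\le\beta e^{-\gamma\,\mathrm{dist}(v,\,\sigma\triangle\tau)}
\]
for all $U$, all $v\in U$ and all $\sigma,\tau$. It has \emph{WSM} at $\lambda$ if this holds with $\partial U$ in place of $\sigma\triangle\tau$. The threshold $\lambda_\SSM(D)$ is the infimum of the activities at which $\lat^D$ has no SSM.
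\end{Def}

\begin{Prop}\label{prop:induced}
If $\lat^D$ has SSM at $\lambda$, then each of its induced subgraphs has a unique Gibbs measure at $\lambda$.
\end{Prop}

Indeed, fix all sites outside the subgraph to be empty. The probability of a finite pattern is a product of conditional one-site probabilities, and by SSM each factor forgets a distant boundary condition.

We use two published results on non-uniqueness. The square lattice has several Gibbs measures for every $\lambda\ge6$ (a smaller bound is proved in~\cite{BCGRT}). The triangular lattice has several Gibbs measures for all sufficiently large $\lambda$~\cite{HP}.

\subsection{Self-avoiding walk tree}

Order the neighbors of every site. The nodes of $T_\SAW(\lat^D,0)$ are the self-avoiding walks $v_0=0,v_1,\dots,v_n$ in which no $v_j$ with $j>i+1$ is a neighbor of $v_i$ ranked above $v_{i+1}$. Induced paths are therefore nodes for every order, even one that depends on the walk. Let $\lambda_\SAW(D)$ be the infimum of the activities at which this tree has no SSM. It may depend on the order.

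Put $\lambda_c(m)=m^m/(m-1)^{m+1}=\Theta(1/m)$ for $m\ge2$. Weitz~\cite{Wei} proved that SSM of the tree implies SSM of the lattice, and that trees of maximum degree $m+1$ have SSM for $\lambda<\lambda_c(m)$. Hence
\begin{equation}\label{eq:weitz}
\lambda_c(2d+k-1)\le\lambda_\SAW(D)\le\lambda_\SSM(D).
\end{equation}
The $m$-ary tree has no WSM for $\lambda>\lambda_c(m)$~\cite{Kel}.

\section{SSM for every run-length}

\begin{Thm}\label{thm:ssm}
Every hard constraint of type $(d,k)$ has SSM at every $\lambda<1/(3k)$. For a fixed constraint, $\beta$ and $\gamma$ can be chosen uniformly for $\lambda\le1/(4k)$.
\end{Thm}

\subsection{Disagreement paths}

Fix $U,v,\sigma,\tau$, and draw $I_0$ and $I_1$ independently with boundary conditions $\sigma$ and $\tau$. A \emph{disagreement path} is a self-avoiding path $v=v_0,\dots,v_n$ in $U\cap(I_0\triangle I_1)$. Its vertices alternate between $I_0$ and $I_1$. Let $E_n$ be the expected number of disagreement paths with $n$ steps.

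Suppose that $v\in I_0\triangle I_1$ and that its component in $I_0\triangle I_1$ stays inside $U$. Exchanging the two sets on this component is a probability-preserving involution which moves $v$ from one set to the other. A component can leave $U$ only through $\sigma\triangle\tau$. This gives the bound of~\cite{vdB,vdBS}:
\begin{equation}\label{eq:vdb}
|p_v^\sigma-p_v^\tau|\le E_n,\qquad n=\mathrm{dist}(v,\sigma\triangle\tau)-1.
\end{equation}

\subsection{Encoding a path by its transverse steps}

A union bound over paths would pay a factor of order $d$ for each horizontal step. We avoid this by reading the horizontal steps from the configuration itself. The only missing information is where the path leaves a row, and we record that by deleting a particle.

\begin{Lem}\label{lem:paths}
If $\theta>0$ and $q:=3\lambda\big((1+\theta)k+2d\theta\big)<1$, then $E_n\le\frac{6}{1-q}(1+\theta)^{-n}$.
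\end{Lem}

\begin{proof}
A \emph{marking} of a disagreement path is a set of its steps that includes all transverse steps. Give a transverse step weight $1+\theta$, a marked horizontal step weight $\theta$, and an unmarked step weight $1$. The weight of a marking is the product over all steps. The weights of the markings of one path add up to $(1+\theta)^n$.

Two consecutive horizontal steps have the same direction, since $v_i$ and $v_{i+2}$ are distinct elements of the same independent set. So each maximal run of unmarked steps goes left or goes right. The \emph{code} of a path with $t$ marked steps lists:
\begin{itemize}
\item which of $I_0,I_1$ contains $v$;
\item the $t$ marked steps in order, as elements of $D$;
\item for each of the $t+1$ places before, between and after them, whether it holds a leftward run, a rightward run, or no step.
\end{itemize}
The lengths of the runs are not listed. Let $(I_0',I_1')$ be obtained by deleting the initial vertex of every marked step. This pair has the same boundary conditions, and $\Pr[(I_0,I_1)]=\lambda^t\Pr[(I_0',I_1')]$.

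We claim that $n$, the code and $(I_0',I_1')$ determine the marked path, and hence $(I_0,I_1)$. The parity of $i$ tells us in which set to look for $v_i$. A \emph{window}, meaning $d$ consecutive sites of a row, is a clique, so it contains at most one particle of each set. Marked steps at the start of the path are given by the code. Now suppose that $v_i$ is known and the next step is unmarked. Its direction is known, so $v_{i+1}$ lies in a known window $W$.

If $W$ still contains a particle of the appropriate set, that particle is $v_{i+1}$. It was not deleted, so either $i+1=n$ or the run continues.

Otherwise $v_{i+1}$ was deleted, and the run ends there. The code gives the following maximal sequence of marked steps, say $f_1,\dots,f_j$. Its final vertex $v_{i+1+j}$ was not deleted, and it lies in the window $W+f_1+\dots+f_j$. This identifies it, and subtracting the steps gives $v_{i+1},\dots,v_{i+j}$. The claim follows by induction.

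For a fixed code, the probabilities of the pairs $(I_0',I_1')$ therefore add up to at most $1$. Summing over codes gives
\[
(1+\theta)^nE_n\le\sum_{t\ge0}2\cdot3^{t+1}\lambda^t\big((1+\theta)k+2d\theta\big)^t=\frac6{1-q}.\qedhere
\]
\end{proof}

If $3\lambda k<1$, then $q<1$ for small $\theta$. Together with~\eqref{eq:vdb}, this proves Theorem~\ref{thm:ssm}.

\section{Absence of SSM}

\begin{Thm}\label{thm:nossm}
Let $D$ be a convex constraint or $\RLL_{d,d'}$, oriented as in Section~2.1, and let $(d,k)$ be its type. Then $\lat^D$ has no SSM at any $\lambda\ge C/k$. Moreover, for every order of neighbors,
\[
\frac1{3k}\le\lambda_\SSM(D)\le\frac Ck,\qquad\frac c{d+k}\le\lambda_\SAW(D)\le\frac C{d+k}.
\]
\end{Thm}

The displayed bounds follow from the first assertion, Theorem~\ref{thm:ssm}, \eqref{eq:weitz} and the next lemma.

\begin{Lem}\label{lem:saw}
For every constraint of type $(d,k)$ with $d\ge3$ and every order of neighbors, the self-avoiding walk tree has no SSM at $\lambda>\lambda_c(\lceil d/2\rceil)$. This includes $\lambda=1$ when $d\ge9$.
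\end{Lem}

\begin{proof}
Walks whose steps are all of the form $(s,0)$ with $d/2<s\le d$ are induced paths. They form a $\lceil d/2\rceil$-ary subtree, and SSM passes to subtrees. Finally, $\lambda_c(5)<1$.
\end{proof}

In proving the first assertion we may assume that $k$ exceeds any given absolute constant. To see this, choose $u,v\in D$ maximizing $|\det(u,v)|$. Then $iu+jv\in D$ forces $|i|,|j|\le1$, and $u+v$ and $u-v$ are not both in $D$. So $\Z u+\Z v$ induces a square or a triangular lattice. By Proposition~\ref{prop:induced}, SSM fails for all $\lambda\ge C$.

\subsection{Convex constraints}

A \emph{grid of $m$-cliques} is a family of disjoint cliques $X_z$ of size $m$, indexed by $z\in\Z^2$, such that $X_z$ and $X_{z'}$ are completely joined when $z,z'$ are nearest neighbors and have no edges between them otherwise.

\begin{Lem}\label{lem:grid}
If $\lat^D$ contains a grid of $m$-cliques, it has no SSM at any $\lambda\ge6/m$.
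\end{Lem}

\begin{proof}
Take a Gibbs measure of the square lattice at activity $m\lambda$, and replace each particle $z$ by a uniformly random site of $X_z$. The result is a Gibbs measure of the grid at activity $\lambda$, and distinct measures stay distinct. Apply Proposition~\ref{prop:induced}.
\end{proof}

For convex constraints, Theorem~\ref{thm:nossm} now reduces to a geometric statement.

\begin{Lem}
If $D$ is convex and $k$ is large, then $\lat^D$ contains a grid of $m$-cliques with $m\ge ck$.
\end{Lem}

\begin{proof}
Let $\|\cdot\|$ be the norm whose unit ball is the convex hull of $D$. A shortest lattice vector spans a line with the most elements of $D$, so we may assume that $e_1=(1,0)$ is shortest. Let $h$ be the highest row that meets $D$. By symmetry and convexity, each row meets $D\cup\{0\}$ in an interval of at most $2d+2$ sites. Hence $k\le8hd$.

\emph{Case 1: $h\ge200$.} Divide an element of row $h$ by $h$ and round its first coordinate. This gives a site $e_2$ in row $1$ with $\|e_2\|\le1/h+\|e_1\|/2$. Therefore $\|e_1\|\le\|e_2\|\le2/h$, and every point of the plane is within $0.01$ of a site. Since also $\|e_1\|\le1/d$, the set
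\[
X=\{ie_1+je_2:\ 0\le i\le0.03d,\ 0\le j\le0.03h\}
\]
has diameter at most $0.09$ and size at least $ck$.

Every normed plane has unit vectors $u_0,v_0$ with $\|u_0\pm v_0\|\ge\sqrt2$~\cite{GL}. (By continuity, choose them with $\|u_0+v_0\|=\|u_0-v_0\|=a$. If $a<\sqrt2$, use $(u_0\pm v_0)/a$ instead.) Round $0.9u_0$ and $0.9v_0$ to sites $u$ and $v$. Their norms lie in $[0.89,0.91]$, and $\|u\pm v\|\ge1.25$. For $i\ge j\ge1$,
\[
\|iu\pm jv\|\ge1.25i-0.91(i-j)\ge1.25.
\]
By symmetry, $\|iu+jv\|\ge1.25$ whenever $|i|+|j|\ge2$. So the sets $X+iu+jv$ form a grid of cliques.

\emph{Case 2: $h<200$.} Let $b_y$ be the number of elements of $D$ in row $y$. If $h=1$, take $y=1$. If $h\ge3$, take $y=h-1$; convexity gives $b_y\ge2d/h-1$. If $h=2$, take $y=2$ unless $b_2<b_1/100$. In that \emph{exceptional case}, take $y=1$. In all cases $b:=b_y\ge ck$, and outside the exceptional case $2y>h$.

Let $x_0$ be the midpoint of the interval in row $y$, let $m=\lfloor b/100\rfloor$, and let $X=\{0,\dots,m-1\}\times\{0\}$. We translate $X$ by the lattice generated by $(t,0)$ and $(s,y)$, chosen as follows.
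\begin{itemize}
\item If $b\le1.4d$, take $t=d-m$ and $|s-x_0|\le b/20$. In row $0$, the translates by $\pm t$ are completely joined to $X$, and the others have no edges to $X$ because $2t-m>d$. In row $y$, the translate by $s$ is completely joined to $X$. The others have no edges to $X$ because $t-m-b/20>b/2$.
\item If $b>1.4d$, take $t=d+m$ and $|s+t/2-x_0|\le b/20$. No other translate in row $0$ has an edge to $X$. In row $y$, the translates by $s$ and $s+t$ are completely joined to $X$ because $t/2+m+b/20<0.43b$. The others have no edges to $X$ because $3t/2-m-b/20>b/2$, using $b\le2d+2$.
\end{itemize}
Either choice gives a grid of $m$-cliques when $2y>h$. In the exceptional case we must also avoid edges to row $2$. This excludes at most $b_2+2m\le0.03b$ values of $2s$ modulo $t$. There are at least $b/10-1$ choices of $s$, and they give distinct values of $2s$ modulo $t$ because $b/5<t$. So one of them works.
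\end{proof}

\subsection{Run-length constraints}

For $\RLL_{d,d'}$ we replace cliques by square blocks. Let $m=\lfloor d'/4\rfloor$, which we may assume to be large. For $z=(i,j)$ put
\[
X_z=\{0,\dots,m-1\}^2+\big(i(d-m),\,j(d'-m)\big).
\]
An independent set of a block is a placement of non-attacking rooks on an $m\times m$ board. Horizontally neighboring blocks must use disjoint sets of rows, and vertically neighboring blocks must use disjoint sets of columns. There are no other edges. By Proposition~\ref{prop:induced}, the next lemma completes the proof of Theorem~\ref{thm:nossm}.

\begin{Lem}
If $m$ and $a:=\lambda m/e$ exceed a suitable absolute constant, the union of the blocks has several Gibbs measures.
\end{Lem}

\begin{proof}
Regard the placements as spins on an $n\times n$ torus, where $4\mid n$ and $n\to\infty$. The interaction is symmetric and nearest-neighbor, so the measure is reflection positive in lines of sites. For an event $A$ on a unit square, let $\zeta(A)$ be the $n^2$-th root of the probability that all its reflected copies occur. The chessboard estimate~\cite[Section~5]{Bis} says that $\zeta$ is subadditive, and that copies on $t$ given distinct squares all occur with probability at most $\zeta(A)^t$.

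Call a block \emph{full} if it has more than $m/2$ rooks. Neighboring blocks cannot both be full. Call a unit square \emph{bad} if one of its sides has no full endpoint. In any other square, exactly the two even corners or exactly the two odd corners are full. Adjacent squares that are not bad have the same parity.

Let $A$ be the event that the bottom side has no full endpoint. Its copies all occur when no block in an even row of the torus is full. Put $a_z=a/2$ in these rows and $a_z=a$ elsewhere. The placements in block $z$ with a given row set $R$ and column set $S$, both of size $j$, have total weight
\[
\lambda^jj!\le e\sqrt m\,(\lambda j/e)^j\le e\sqrt m\;a_z^{|R|/2}a_z^{|S|/2}.
\]
If we drop the requirement $|R|=|S|$, the sum factorizes into $2mn$ sums over independent sets of $n$-cycles. Of these, $mn/2$ have activity $\sqrt{a/2}$, and the rest have activities at most $\sqrt a$. An $n$-cycle at activity $\xi$ has total weight at most $2(\sqrt\xi+1)^n$. On the other hand, filling the even blocks shows that the torus has total weight at least $(\lambda^mm!)^{n^2/2}\ge a^{mn^2/2}$. Hence
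\[
\zeta(A)\le e\sqrt m\;2^{2m/n}\left[\frac{\big((a/2)^{1/4}+1\big)^{1/2}\big(a^{1/4}+1\big)^{3/2}}{a^{1/2}}\right]^m.
\]
The bracket tends to $2^{-1/8}$ as $a\to\infty$. So $\zeta(\text{bad})\le4\zeta(A)$ is as small as we like.

Consider the squares with lower left corners $0$ and $z=(n/2,0)$. Unless both are non-bad and have the same parity, a set of bad squares, connected through sides or corners, contains one of them or separates them. By the usual Peierls sum this has probability at most $0.1$. The reflection $y\mapsto1-y$ fixes both squares and reverses parity. Therefore blocks $0$ and $z$ are both full with probability at least $0.45$, while each is full with probability at most $1/2$. Their covariance is at least $0.2$ for all large $n$. With a unique Gibbs measure it would tend to zero.
\end{proof}

\section{WSM under a long run-length restriction}

\begin{Thm}\label{thm:wsm}
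There is an absolute constant $C_0$ such that every hard constraint of type $(d,k)$ has WSM at $\lambda$ whenever $d\ge C_0k\log^2(2+\lambda d)$. The constants $\beta,\gamma$ can be chosen to work for all smaller activities as well.
\end{Thm}

The subgraphs of the previous section were made by emptying most of each row. The neighboring rows of a codeword cannot do this, because they too obey the run-length restriction. They block at most $k$ sites in any window. We show that a row is insensitive to such sparse blocking.

Define $\rho\in(0,1)$ and $w$ by
\[
\lambda=\rho(1-\rho)^{-(d+1)},\qquad w=\rho d.
\]
Then $\lambda d\ge we^w\ge e^w-1$, so $w\le\log(1+\lambda d)$. If $w<1$, then $\lambda\le8/d\le1/(4k)$ and Theorem~\ref{thm:ssm} applies. We may therefore assume that $w\ge1$, that $\rho\le1/2$, and that $kw^2/d\le1/C_0$.

\subsection{A single row}

Scan a row from left to right. At each site with no particle among the preceding $d$ sites, place a particle with probability $\rho$. Let $u(n)$ be the probability of a particle at $n$, given a particle at $0$. Note that $u(n)=0$ for $1\le n\le d$.

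\begin{Lem}\label{lem:renewal}
There is an absolute constant $C_1\ge1$ such that, with $\ell=\lceil C_1w^2\rceil d$,
\[
u(n)\le\frac Cd\Big(1+\sqrt{\ell/n}\Big)\quad(n\ge1),\qquad u(n)\ge\frac cd\quad(n\ge\ell).
\]
\end{Lem}

\begin{proof}
The position $S_j$ of the $j$-th particle after $0$ satisfies
\[
\Pr[S_j=n]=\rho\,\Pr[\mathrm{Bin}(n-jd-1,\rho)=j-1].
\]
We use two consequences of Stirling's formula, both uniform in $\rho\le1/2$. The probability $\Pr[\mathrm{Bin}(N,\rho)=i]$ is always at most $C/\sqrt{i+1}$. It is at least $c/\sqrt i$ when $i$ is large and $|N\rho-i|\le2\sqrt i$.

The law of $S_j$ is unimodal, with a mode at $jd+1+\lfloor(j-1)/\rho\rfloor\le2jd$. If this mode is more than $d$ from $n$, then $\Pr[S_j=n]\le\Pr[|S_j-n|\le d]/d$. These terms add up to at most $2/d$, since $2d+1$ consecutive sites hold at most two particles. At most two indices $j$ remain. Each has $j\ge n/(3d)$ and contributes at most $C\rho/\sqrt j\le(C/d)\sqrt{\ell/n}$.

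For the lower bound, put $j_*=((n-1)\rho+1)/(w+1)\ge n/(2d)\ge C_1w^2/2$. The mean of the binomial variable differs from $j-1$ by $(w+1)|j-j_*|$. For large $C_1$, at least $\sqrt{j_*}/(w+1)$ integers $j$ make this difference at most $\sqrt{j_*}$. Each contributes at least $c\rho/\sqrt{j_*}$. So $u(n)\ge c\rho/(w+1)\ge c/(2d)$.
\end{proof}

\subsection{A row with blocked sites}

Call $B\subset\Z$ \emph{sparse} if any $d$ consecutive integers include at most $k$ of its points. For a finite interval $J$, let $\mu_{J,B}$ be the distribution at activity $\lambda$ on subsets of $J\setminus B$ whose points are more than $d$ apart.

The scan is a Markov chain on $\{0,\dots,d\}$. Its state is $d$ at a particle and then drops by one at each site until it reaches $0$. The stationary distribution $\pi$ has
\[
\pi(1)=\dots=\pi(d)=\rho\,\pi(0)=\frac{\rho}{1+w}\in\Big[\frac1{2d},\frac1d\Big].
\]
Start the chain in state $0$ just before $J$. A set of $j$ particles with final state $s$ has probability $(1-\rho)^{|J|+s}\lambda^j$. So $\mu_{J,B}$ is the law of the chain, restricted to have no particle in $B$ and reweighted by a function of the final state.

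Put $m=3\ell$. Let $Q(s,t)$ be the probability of moving from state $s$ at site $n$ to state $t$ at site $n+m$ with no particle in $B\cap(n,n+m]$. Call $t$ \emph{excluded} if $t\ge1$ and $n+m-d+t\in B$. At most $k$ states are excluded, and $Q(s,t)=0$ for them.

\begin{Lem}\label{lem:kernel}
There is an absolute constant $A$ such that, if $C_0$ is large and $B$ is sparse, then $A^{-1}\pi(t)\le Q(s,t)\le A\pi(t)$ for all $s$ and all non-excluded $t$.
\end{Lem}

\begin{proof}
Starting in state $s$ is equivalent to having a particle at $a=n-d+s$. Ending in $t\ge1$ means having a particle at $b=n+m-d+t$. For $t=0$, put $b=n+m+1$; the probability of ending in $0$ is $1/\rho$ times that of a particle at $b$. In both cases $2\ell\le b-a\le5\ell$, and a union bound gives
\[
u(b-a)-\sum_{z\in B,\ a<z<b}u(z-a)u(b-z)\ \le\ \frac{\pi(d)}{\pi(t)}\,Q(s,t)\ \le\ u(b-a).
\]
By Lemma~\ref{lem:renewal}, $u(b-a)$ lies between $c/d$ and $C/d$. In each term of the sum, one argument is at least $\ell$, so that factor is at most $C/d$. Grouping the other argument into intervals of length $d$ bounds the sum by
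\[
\frac Cd\cdot\frac kd\sum_{i=1}^{5\ell/d}\Big(1+\sqrt{\ell/(id)}\Big)\le\frac Cd\cdot\frac{kw^2}d.
\]
For large $C_0$ this is at most $u(b-a)/2$.
\end{proof}

Let $0<\eta\le1/(2A^2m)$, and let $\varphi$ be a positive function with $\varphi(z)\le e^{\eta|z-x|}\varphi(x)$ for all $x,z$. Write $\varphi(S)=\sum_{z\in S}\varphi(z)$. For two distributions, let $\mathcal W$ be the minimum of $\mathbb E\,\varphi(I\triangle I')$ over their couplings. This is a metric.

\begin{Lem}\label{lem:influence}
Let $B$ be sparse and $x\in J$. Then $\mathcal W(\mu_{J,B},\mu_{J,B\cup\{x\}})\le Cw^2\varphi(x)$. If $[x-m,x+m]\subseteq J$, the bound improves to $Cw^2\varphi(x)/d$.
\end{Lem}

\begin{proof}
Let $p$ be the probability under $\mu=\mu_{J,B}$ that $x$ is occupied. We may assume $p>0$. The distance is at most $p$ times the distance between $\mu(\cdot\mid x\text{ occupied})$ and $\mu(\cdot\mid x\text{ empty})$.

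To couple these two laws, first sample both on $[x-d,x+d]$. The parts to the left and right are then conditionally independent. Under $\mu$, the transition from state $s$ at $n$ to state $t$ at $n+m$ has probability proportional to $Q(s,t)h(t)$, where $h(t)$ is the total weight of the continuations. By Lemma~\ref{lem:kernel}, for every $s$ this law dominates $A^{-2}$ times one fixed distribution. So in each stretch of $m$ sites the two chains can be made to meet with probability at least $A^{-2}$, after which they stay together. The same holds on the left by reflection. Thus on each side the disagreements extend over $T$ stretches, where $\Pr[T>j]\le(1-A^{-2})^j$. A stretch holds $O(w^2)$ particles, so the expected cost is at most $Cw^2\varphi(x)\,\mathbb E[Te^{\eta mT}]\le Cw^2\varphi(x)$.

It remains to show $p\le C/d$ when $[x-m,x+m]\subseteq J$. The state at $x$ has law proportional to $g(t)h(t)$, where $g$ is the weight of the past. By Lemma~\ref{lem:kernel} on the stretch before $x$, the ratio $g(t)/\pi(t)$ varies by a factor of at most $A^2$ over non-excluded states. By the same lemma on the stretch after $x$, so does $h(t)$. The excluded states have $\pi$-measure at most $k/d\le1/2$. Hence $p\le2A^4\pi(d)\le2A^4/d$.
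\end{proof}

\subsection{Coupling the rows}

\begin{proof}[Proof of Theorem~\ref{thm:wsm}]
Let $\Lambda=[-N,N]^2$, and fix two independent sets outside $\Lambda$. Put $\varphi(z)=e^{-\eta\|z\|_\infty}$, with $\eta$ as above and so small that $\varphi(z+f)\le2\varphi(z)$ for all $f\in F$. Constants in $O(\cdot)$ may now depend on $D$ and $\lambda$, but not on $N$.

Run the following chain on pairs $(I,I')$ of configurations with the two boundary conditions. Choose a row of $\Lambda$ uniformly, and resample it in both configurations using a coupling that attains $\mathcal W$. Let $(I,I')$ be stationary. Each coordinate is an irreducible heat-bath chain, so it has the required finite-volume distribution. Let $\delta_y$ be the expected $\varphi$-weight of the disagreements in row $y$ of $\Lambda$.

Given the rest of $I$, row $y$ has law $\mu_{J,B}$. Here $J$ is $[-N,N]$ with at most $d$ sites removed at each end, and
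\[
B=\{x:\ (x,y)+f\in I\text{ for some }f\in F\}.
\]
Each $f$ contributes at most one point to any window, so $B$ is sparse. Define $J',B'$ from $I'$ in the same way. By stationarity, $\delta_y=\mathbb E\,\mathcal W(\mu_{J,B},\mu_{J',B'})$.

Pass from $(J,B)$ to $(J',B')$ one site at a time, through $(J\cap J',B)$, $(J\cap J',B\cap B')$ and $(J\cap J',B')$. All the blocked sets are sparse, and removing an endpoint of the interval is the same as blocking it. The $O(1)$ sites within $m+d$ of $\pm N$ have $\varphi=O(e^{-\eta N})$. So Lemma~\ref{lem:influence} gives
\[
\delta_y\le\frac{Cw^2}d\;\mathbb E\sum_{x\in(B\triangle B')\cap[-N,N]}\varphi(x,y)+O(e^{-\eta N}).
\]
If $x\in B\triangle B'$, then $(x,y)+f\in I\triangle I'$ for some $f\in F$. Sum over the rows, bounding the disagreements outside $\Lambda$ trivially:
\[
\sum_y\delta_y\le\frac{2Ckw^2}d\sum_y\delta_y+O(Ne^{-\eta N}).
\]
For large $C_0$ the coefficient is at most $1/2$. Since $\varphi(0)=1$, the two marginals at the origin differ by $O(Ne^{-\eta N})$.

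A general region $U$ contains a square around $v$ whose side is proportional to $\mathrm{dist}(v,\partial U)$. Conditioning on the configuration outside that square gives WSM. The constants depend on $\lambda$ only through an upper bound on $m$, and $m$ is nondecreasing in $\lambda$. This gives the uniformity.
\end{proof}

\subsection{Computing the capacity}

A PTAS for a real number computes it to additive error $\epsilon$ in time polynomial in $1/\epsilon$. Here the constraint is fixed, and the polynomial may depend on it.

\begin{Cor}\label{cor:ptas}
Every hard constraint of type $(d,k)$ with $d\ge Ck\log^2k$ has WSM at $\lambda=1$ and a PTAS for its capacity.
\end{Cor}

\begin{proof}
For large $C$, Theorem~\ref{thm:wsm} applies uniformly for $\lambda\le1$. So the mean density of particles in a large square converges to the infinite-volume occupation probability $\varrho(\lambda)$. This mean density is the derivative with respect to $\ln\lambda$ of the logarithm of the total weight, per site. It is nondecreasing and at most $\lambda$. Hence the capacity equals
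\[
\frac1{\ln2}\int_0^1\varrho(\lambda)\,\frac{d\lambda}{\lambda}.
\]
By monotonicity, the Riemann sum in $\ln\lambda$ at the points $(1+\epsilon)^{-i}\ge\epsilon$ has error $O(\epsilon)$. By WSM, each value of $\varrho$ is within $\epsilon^2$ of the marginal at the center of a square of side $O(\log(1/\epsilon))$. A transfer matrix computes that marginal in time polynomial in $1/\epsilon$.
\end{proof}

\begin{Cor}\label{cor:sep}
At $\lambda=1$, the following constraints have WSM and a PTAS for the capacity, but no SSM:
\begin{enumerate}
\item $\Band_{d,r}$ with $r\ge5$ and $d\ge Cr\log^2r$;
\item $\RLL_{d,d'}$ with $d'\ge C$ and $d\ge Cd'\log^2d'$.
\end{enumerate}
\end{Cor}

\begin{proof}
Corollary~\ref{cor:ptas} gives WSM and the PTAS. For $\RLL_{d,d'}$, SSM fails by Theorem~\ref{thm:nossm}. For $\Band_{d,r}$ we have $d\ge r+11$, so the sets $(\{0,\dots,5\}+i(d-5))\times\{j\}$ form a grid of $6$-cliques. Apply Lemma~\ref{lem:grid}.
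\end{proof}

\section{Absence of WSM under a short run-length restriction}

For large $r$, the long run-length restriction is what makes the band constraint mix. When $d$ is small compared with $r$, the particles choose between the even and the odd rows.

\begin{Thm}\label{thm:nowsm}
If $r\ge Cd$, then $\Band_{d,r}$ has several Gibbs measures and no WSM at $\lambda=1$.
\end{Thm}

\subsection{Contour construction}

Let $\Lambda=[-2N,2N]^2$. Outside $\Lambda$, occupy exactly the sites $(x,y)$ with $y$ even and $d+1\mid x$. Put $\alpha=\lfloor0.8r\rfloor+1/4$. The \emph{tile} of a particle $(x,y)$ in an even row is $[x-\alpha,x+\alpha]\times[y-1,y+1]$. The \emph{sea} is the unbounded component of the union of the tiles, and a \emph{sea particle} is one whose tile belongs to it. The components of the complement of the sea are \emph{islands}. The following is immediate.
\begin{itemize}
\item[$(*)$] Let $e$ be a sea particle in row $y$. Particles in rows $y\pm1$ are more than $r$ columns from $e$. Non-sea particles in rows $y$ and $y\pm2$ are more than $2\alpha>1.5r$ columns from $e$.
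\end{itemize}
So every non-sea particle lies in an island. All sites of an island are in $\Lambda$, and all particles in the top row of $\Lambda$ are sea particles. Since $2\alpha\notin\Z$, tiles never meet in a corner only, and each island is bounded by a simple polygon.

Fix an island $\Omega$. Its boundary consists of $V$ vertical sides of tiles and at most $V$ maximal horizontal edges, of total length $H$. The horizontal edges with $\Omega$ above them are its \emph{floors}. They have total length $H/2$. We choose intervals of sites in even rows, called \emph{slots}.
\begin{itemize}
\item Suppose the right side of the tile of $e=(x,y)$ bounds $\Omega$. Then row $y$ has no particle in $(x,x+2\alpha]$. Take the slot $[x+0.1r,x+0.5r]\times\{y\}$. Treat left sides symmetrically.
\item From a floor at height $y+1$, remove length $2r$ at each end, and cut the rest into pieces of length $3r$, discarding the remainder. Tiles of row $y$ cover the floor, so there is a sea particle $e=(x,y)$ under the first two thirds of each piece. Choose the leftmost one, and take the slot $[x,x+0.4r]\times\{y+2\}$.
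\end{itemize}
Slots in the same row are more than $d$ apart. They are also more than $d$ from all particles of their row, so they lie in $\Lambda$. A floor of length $n$ gives at least $n/(3r)-3$ slots. The number $M$ of slots therefore satisfies $V\le M$ and $H\le18rM$. We call the island together with its slots a \emph{contour}.

\subsection{The probability of a contour}

\begin{Lem}\label{lem:contour}
A given contour with $M$ slots occurs with probability at most $\Phi^{-M}$, where $\Phi=(d+1)^{\lfloor r/(6d)\rfloor}$.
\end{Lem}

\begin{proof}
Move every particle of $\Omega$ up by one row. The moved particles stay in $\Lambda$, and by $(*)$ they do not conflict with sea particles. Suppose that $p\in\Omega$ now conflicts with an unmoved non-sea particle $q$. Then $q$ is at most $r$ columns from $p$, and before the move it was in the row of $p$ or two rows higher. By $(*)$, a sea particle whose tile reaches the heights of the open segment $pq$ is more than $r$ columns from both $p$ and $q$. So the segment avoids the sea, and $q\in\Omega$, a contradiction. The new configuration is therefore independent.

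Next we check that no site of a slot is occupied by, or conflicts with, a particle of the new configuration. A slot is within $0.5r$ columns of its particle $e$. By $(*)$, moved particles in the row of the slot are more than $0.5r$ columns from it, and moved particles in the adjacent rows are more than $r$ columns from it. Unmoved particles of the same row are more than $d$ away. It remains to show that a particle $q$ originally in an adjacent row, and within $r$ columns of the slot, belongs to $\Omega$ and has been moved.

For a floor slot, the open rectangle of height $2$ standing on the floor lies in $\Omega$. The particle $q$ is on its boundary and not in the sea, so $q\in\Omega$. For a slot on the right of $e=(x,y)$, the column $x'$ of $q$ lies in $(x+r,x+1.5r]$. The next sea particle in row $y$ is beyond $x+2\alpha>x'$, and hence beyond $x'+r$ by $(*)$. So the path from the side of the tile to $(x',y)$ and then to $q$ avoids the sea, and again $q\in\Omega$.

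The slots can thus be filled independently. Each has at least $\Phi$ fillings, obtained by placing at most one particle in every second window. Given the contour, we can recover the fillings and the original configuration from the result: empty the slots, and move down the particles in $\Omega+(0,1)$. No unmoved particle $q$ lies in that set. Indeed, if $q$ is a sea particle, then $q-(0,1)$ is in the sea. Otherwise $q$ is outside the sea, and vertically adjacent sites outside the sea are in the same island. Since all configurations are equally likely, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nowsm}]
Consider a contour with $M$ slots around a given site. It is described by a starting point, with $O(rM^2)$ choices, and by $O(M)$ moves along its boundary. Each move has $O(r)$ choices, including whether it ends at a floor slot. So there are at most $r^{C_2M}$ such contours, with $C_2$ absolute. If $r/d$ is large, then $\Phi\ge r^{C_2+3}$. By Lemma~\ref{lem:contour}, any site lies in an island with probability at most $r^{-2}$.

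Hence each site in an odd row is occupied with probability at most $r^{-2}$. On the other hand, $[-r,r]\times\{0\}$ contains a particle with probability at least $1-r^{-2}$. Both bounds pass to a limiting Gibbs measure. This measure and its translate by $(0,1)$ have different one-site marginals, which also rules out WSM.
\end{proof}

\section{Conclusions}

For convex and $(d,\infty;d',\infty)$ run-length constraints, the degree determines the threshold along self-avoiding walks, up to constants. The SSM threshold of the lattice is determined instead by the number of forbidden differences off the most constrained line. For every hard constraint, adding a long enough run-length restriction produces WSM and a PTAS for the capacity of the resulting code.

Two questions remain. We do not know whether $\RLL_{d,1}$ has SSM at $\lambda=1$ for every $d$. We have shown SSM for $\lambda<1/6$, and WSM at $\lambda=1$ for large $d$. We also do not know whether the factor $\log^2k$ in Corollary~\ref{cor:ptas} is needed.

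\end{document}
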